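# Limits of Lifting: What Linear Koopman MPC Can Track, and at What Horizon

Claude

*Autonomous unpublished manuscript*

## Abstract

Koopman controllers for legged robots combine a learned lift with one input-constrained linear MPC, which must track a whole repository of references. We determine how small the worst-case one-step tracking error of this architecture can be when the lift, latent dimension, linear model and weights are all free. For plants that are uniformly Lipschitz in the input, the infimum equals the least error of an explicit class of convex feedback laws. Under invertibility and coupling assumptions, and when every reachable output can be requested, it vanishes exactly when the input-output map is the gradient of a convex function, up to a constant invertible matrix. For compliant convex contact models, with references reachable within an input margin, horizon $H$ and latent dimension $O(H)$ give error $O(e^{-c\sqrt H})$. The exponent $1/2$ is optimal. For single-input plants whose gain fills an interval, and independently perturbed references, the error is at least $e^{-C\sqrt H\log H}$ in every latent dimension. For a planar leg with Coulomb friction, the error has a floor proportional to the friction coefficient. The upper bounds are explicit constructions and are not guarantees for a training procedure.

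## 1. Introduction

Linear control of a lifted model is attractive for legged robots because each control step is a single convex quadratic program. Li et al. (2024) use this architecture to track noisy whole-body references on simulated quadrupeds and humanoids. Their algorithm repeatedly enlarges the dataset and the latent dimension $n$. Their analysis bounds an operator approximation error by a sampling term plus $O(n^{-1/2})$, under spectral assumptions.

Bounds on model error cannot settle how far the controller can be improved. A lifted linear model has a constant input matrix, whereas the input gain of a leg changes with posture and contact. Exact lifted linear models exist only for very special plants (Shang et al., 2026; Heeg and Worthmann, 2026). These obstructions concern prediction, however, and an inaccurate predictor may still produce an accurate controller.

We therefore study the controllers directly, through their worst-case one-step tracking error. The input bounds turn out to be a resource. Planned inputs that are never applied can saturate, and the lift can use their saturation to change the response to the reference. We establish the following results.

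1. **The exact limit.** For plants uniformly Lipschitz in the input, we identify the infimum of the error over all Koopman MPCs. Under nondegeneracy assumptions, it is zero precisely for *reciprocal* plants, whose response to the input derives from a convex potential (Theorem 1).
2. **A square-root law.** Compliant convex contact models can be tracked with error $O(e^{-c\sqrt H})$ if the references leave an input margin. For single-input plants with an interval of gains and independently perturbed references, no lift achieves less than $e^{-C\sqrt H\log H}$ (Theorem 2).
3. **Two limits of lifting.** With positive definite weights and a full-rank input matrix, latent dimensions beyond an explicit threshold give no new controllers at a fixed horizon (Proposition 3). A planar leg with Coulomb friction has an error floor for all dimensions and horizons (Proposition 4).

## 2. Problem Formulation

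### 2.1 Preliminary: Lifted Linear Models

The plant is $x^+=f(x,u)$, with $x\in\mathcal X\subset\mathbb R^d$, $u\in\mathcal U=[-1,1]^m$ and $m\le d$. A lifted linear model is
$$z_0=g(x)=(x,g'(x))\in\mathbb R^n,\qquad z_{k+1}=Az_k+Bu_k .$$
The map $g'$ is arbitrary, and $P=[I_d\ \ 0]$ extracts the predicted state. With $M_k=PA^kB$, the predictions are
$$Pz_{k+1}=PA^{k+1}g(x)+\sum_{j\le k}M_{k-j}u_j. \tag{1}$$

### 2.2 Linear Model Predictive Control

Given a reference $r=(r_1,r_2,\dots)$, a *Koopman MPC* applies the first input $\pi(x,r)$ of the solution to
$$\min_{u_0,\dots,u_{H-1}\in\mathcal U}\ \sum_{k=1}^{H-1}\|Pz_k-r_k\|_Q^2+\|Pz_H-r_H\|_F^2+\sum_{k=0}^{H-1}\|u_k\|_R^2, \tag{2}$$
where $Q,F\succeq0$ and $R\succ0$. This is the controller of Li et al. with the input box normalized. All of $n,g',A,B,Q,R,F$ are free.

### 2.3 Tracking Task

A matrix $S\in\mathbb R^{m\times d}$ with right inverse $E$ selects the tracked output, for example the joint velocities. Write $y_x(u)=Sf(x,u)$. We assume throughout that $y_x$ is Lipschitz on $\mathcal U$, uniformly in $x$. No continuity in $x$ is required.

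A reference is *admissible* at $x$ if $r_k\in\mathcal R_k(x)$ for all $k$. The $\mathcal R_k(x)$ are nonempty subsets of one bounded set. This product structure models the repository of Li et al., in which bounded noise is added to nominal trajectories. Define
$$\operatorname{err}(\pi)=\sup_{x\in\mathcal X}\ \sup_{r\text{ admissible}}\ |y_x(\pi(x,r))-Sr_1| .$$
Let $e_H$ be the infimum of $\operatorname{err}(\pi)$ over Koopman MPCs of horizon at most $H$, and let $e_\infty=\inf_He_H$.

An upper bound on this error applies at every step of a rollout that stays in $\mathcal X$ with admissible references. A lower bound is witnessed at the first step of some rollout, however the controller was trained. It does not bound the asymptotic error of an undisturbed rollout.

## 3. Tracking Limits of Koopman MPC

### 3.1 Reciprocity

A feedback law is *reciprocal* if it has the form
$$\pi(x,r)=\arg\min_{u\in\mathcal U}\ W_x(u)-\langle Lr_1,u\rangle . \tag{3}$$
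Here $L\in\mathbb R^{m\times d}$ is constant, and the $W_x$ are continuous and strongly convex with a common modulus.

A plant is *reciprocal* if there is a constant invertible $L_0$ such that $L_0y_x$ is the gradient of a convex function for every $x$. A plant is *coupled* if there are no nonzero $a,v\in\mathbb R^m$ such that $\langle a,y_x(\cdot)\rangle$ is constant along the direction $v$ for every $x$.

**Theorem 1.**

*(a) $e_\infty$ equals the infimum of $\operatorname{err}(\pi)$ over reciprocal laws.*

*(b) Assume that 1) the $y_x$ are uniformly bi-Lipschitz; 2) the plant is coupled; 3) $\mathcal R_1(x)=\bar r(x)+E\,y_x(\mathcal U)$ with $S\bar r(x)=0$, so that every reachable output can be requested. Then $e_\infty=0$ if and only if the plant is reciprocal.*

For example, a constant input matrix is not needed for tracking. A symmetric, uniformly positive definite one suffices, however it varies with the state. The proof is in Appendix B.

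### 3.2 Dependence on the Horizon

We say that a plant has *convex contact* if $L_0y_x=\nabla W_x$ for a constant invertible $L_0$, where
$$W_x(u)=\min_{\lambda\in\mathbb R_+^p}q_x(u,\lambda),\qquad q_x(v)=\tfrac12v^\top D(x)v+\langle\kappa(x),v\rangle . \tag{4}$$
We require that $\kappa$ be bounded and that the eigenvalues of $D(x)$ lie in a fixed compact subset of $(0,\infty)$. The case $p=0$ is allowed.

**Theorem 2.**

*(a) Assume that the plant has convex contact. Assume also that, for some $\theta<1$, every admissible $Sr_1$ belongs to $y_x(\theta\mathcal U)$. Then there are $C,c>0$ such that*
$$e_H\le Ce^{-c\sqrt H}.$$
*This bound is achieved with $Q=F=I$, with $R$ a multiple of $I$, and with $n\le d+mH$.*

*(b) Let $m=1$, $0<b_1<b_2$ and $\delta>0$. Assume that for every $b\in[b_1,b_2]$ there is a state $x_b$ such that 1) $y_{x_b}(u)=y_{x_b}(0)+bu$; 2) each $\mathcal R_k(x_b)$ contains a segment $\bar r_k(x_b)+[-\delta,\delta]E$. Then*
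$$e_H\ge e^{-C\sqrt H\log H}\qquad(H\ge2),$$
*where $C$ depends only on $b_1,b_2,\delta,d$.*

Both parts apply to a joint with variable inertia: $x=(v,b)\in[-1,1]\times[1,2]$, output $v^+=v+bu$, and velocity targets within $1/2$ of $v$. For this plant,
$$\log(1/e_H)=H^{1/2+o(1)}.$$
Accuracy $\varepsilon$ therefore requires, and is achieved by, horizon $(\log 1/\varepsilon)^{2+o(1)}$.

The input bounds are essential here. Under the assumptions of (b), every lifted linear model has worst-case prediction error at least $(b_2-b_1)/2$. If no bound is ever active, the controller has a constant reference gain, and its tracking error is at least $\delta(b_2-b_1)/(b_2+b_1)$.

The square root comes from time invariance. The construction in Appendix B uses about $\log(1/\varepsilon)$ linear constraints, each enforced with stiffness polynomial in $1/\varepsilon$. Appendix C shows that the Toeplitz structure in (1) limits the total logarithmic stiffness of any accurate controller to $O(H\log H)$.

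### 3.3 Dependence on the Latent Dimension

**Proposition 3.** *If $Q,F\succ0$ and $PB$ has full column rank, then the law (2) is produced exactly by a model of latent dimension $d+mH$, with the same horizon and weights.*

The proof is in Appendix D.

## 4. Examples

We apply these results to three questions. **Q1** Which contact models can be tracked arbitrarily well? **Q2** Can friction prevent this? **Q3** How large are the latent dimensions used in practice, relative to Proposition 3?

### 4.1 Convex Contact

Consider one integration step of a floating-base robot under joint PD control, without torque clipping. Let $\mathsf M$ be the mass matrix, let $\mathsf S$ select the joint velocities, and let the rows of $\mathsf J$ correspond to the edges of the friction pyramids. Put $L_0=\Delta t\operatorname{diag}(k^p)$, where $k^p$ holds the proportional gains. The next velocity is
$$v^+=v^{\rm free}+\mathsf M^{-1}(\mathsf S^\top L_0u+\mathsf J^\top\lambda).$$
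Convex contact models (Anitescu, 2006; Todorov, 2014) choose $\lambda\ge0$ to minimize $\frac12\|v^+\|^2_{\mathsf M}+\frac12\|\lambda\|_\Sigma^2$ plus a linear term in $\lambda$. We take a compliance $\Sigma\succ0$.

By the envelope theorem, the minimum value has gradient $L_0\mathsf Sv^+$ in $u$. Its quadratic part in $(u,\lambda)$ is positive definite. Hence (4) holds for the joint velocities whenever the data are bounded and $\mathsf M,\Sigma$ are uniformly positive definite. Theorem 2(a) then applies, with one controller for all contact modes. This answers **Q1** for this family.

### 4.2 Coulomb Friction

Let a body and a foot be unit point masses in the plane. A two-axis actuator applies the impulse $u$ to the foot and $-u$ to the body. The output is their relative velocity, so $y_x(u)=y_x(0)+B_xu$ within a contact mode.

In flight, $B_x=2I$. Now let the foot slide, fast enough and under enough load that no $u\in\mathcal U$ changes the mode. Let $(t,t_\perp)$ be the ground tangent and normal in actuator coordinates. The normal impulse is a constant minus $\langle t_\perp,u\rangle$. With friction coefficient $\mu\in(0,1]$, we get in this basis
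$$B_x=\begin{pmatrix}2&\pm\mu\\0&1\end{pmatrix},$$
with the sign set by the sliding direction.

Let $\mathcal X$ be a bounded family of such states. It contains a flight state and, for every $t$, both sliding directions. Let $\mathcal R_1(x)=\{\bar r(x)+E\rho:|\rho|\le\delta\}$, with $S\bar r(x)=y_x(0)$ and $\delta\le1/2$. The nonlinear feedback $u=B_x^{-1}\rho$ tracks exactly.

**Proposition 4.** *For this plant, $\mu\delta/6\le e_\infty\le\mu\delta$.*

The proof is in Appendix D. This answers **Q2**.

### 4.3 Latent Dimensions in Practice

For the four quadruped tasks of Li et al., $d+mH=227$, while their initial latent dimensions range from 384 to 535. For the G1 humanoid on rough terrain, the two numbers are 421 and 453. Thus five of their seven tasks start above the threshold of Proposition 3. Under its hypotheses, further lifting can help those tasks by making a good controller easier to learn, but it adds no controllers to the architecture. This answers **Q3**.

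## 5. Conclusion and Future Works

Under the assumptions of Theorems 1 and 2, reciprocity decides whether Koopman MPC can track arbitrarily well, and the horizon limits the accuracy in every latent dimension. Our lower bound on the rate is proved for one input and leaves a factor $\log H$ in the exponent. Our constructions are poorly conditioned and are not accurate predictors, so we do not claim that a prediction loss finds them. Learning such controllers, and characterizing tasks that need preview for balance, remain open.

## References

- A. Abuduweili, C. Liu. Making Koopman control guarantees hold on robots. arXiv:2611.20402, 2026.
- A. Abuduweili, Y. Pang, F. Li, C. Liu. Scaling law of neural Koopman operators. arXiv:2602.19943, 2026.
- M. Anitescu. Optimization-based simulation of nonsmooth rigid multibody dynamics. *Math. Program.* 105, 2006.
- M. Baes, M. Diehl, I. Necoara. Every continuous nonlinear control system can be obtained by parametric convex programming. *IEEE TAC* 53, 2008.
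- B. Beach, R. Hildebrand, J. Huchette. Compact mixed-integer programming formulations in quadratic optimization. *J. Global Optim.* 84, 2022.
- A. Bemporad, M. Morari, V. Dua, E. Pistikopoulos. The explicit linear quadratic regulator for constrained systems. *Automatica* 38, 2002.
- A. Ben-Tal, A. Nemirovski. On polyhedral approximations of the second-order cone. *Math. Oper. Res.* 26, 2001.
- D. Bruder, X. Fu, R. Vasudevan. Advantages of bilinear Koopman realizations for the modeling and control of systems with unknown dynamics. *IEEE RA-L* 6, 2021.
- S. Gros, M. Zanon. Data-driven economic NMPC using reinforcement learning. *IEEE TAC* 65, 2020.
- J. Heeg, K. Worthmann. Limitations of LTI Koopman modeling for nonlinear control systems. arXiv:2604.25290, 2026.
- A. Hempel, P. Goulart, J. Lygeros. Inverse parametric optimization with an application to hybrid system control. *IEEE TAC* 60, 2015.
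- M. Korda, I. Mezić. Linear predictors for nonlinear dynamical systems: Koopman operator meets model predictive control. *Automatica* 93, 2018.
- F. Li, A. Abuduweili, Y. Sun, R. Chen, W. Zhao, C. Liu. Continual learning and lifting of Koopman dynamics for linear control of legged robots. arXiv:2411.14321, 2024.
- T. Motzkin, W. Wasow. On the approximation of linear elliptic differential equations by difference equations with positive coefficients. *J. Math. and Phys.* 31, 1953.
- C.-F. Pai, X. Shang, J. Qian, Y. Zheng. Online tracking with predictions for nonlinear systems with Koopman linear embedding. arXiv:2603.07395, 2026.
- R. T. Rockafellar. *Convex Analysis.* Princeton, 1970.
- X. Shang, M. Haseli, J. Cortés, Y. Zheng. On the existence of Koopman linear embeddings for controlled nonlinear systems. arXiv:2602.14537, 2026.
- D. Spielman, S.-H. Teng. Smoothed analysis of algorithms. *J. ACM* 51, 2004.
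- E. Todorov. Convex and analytically-invertible dynamics with contacts and constraints. *ICRA*, 2014.
- D. Yarotsky. Error bounds for approximations with deep ReLU networks. *Neural Networks* 94, 2017.

## Appendix A. Related Works

**Lifted linear control.** The architecture (2) goes back to Korda and Mezić (2018). Its constant input matrix motivated bilinear models (Bruder et al., 2021). Shang et al. (2026) and Heeg and Worthmann (2026) characterize exact lifted linear representations. Abuduweili et al. (2026) study approximation rates in the latent dimension. Pai et al. (2026) analyze tracking when an exact embedding exists, and Abuduweili and Liu (2026) analyze local stability at a target. We optimize tracking over the entire architecture, without assuming any model accuracy.

**Optimization as a policy class.** Gros and Zanon (2020) show that modifying the cost can compensate for a wrong model. Baes et al. (2008) and Hempel et al. (2015) represent general feedback laws by parametric programs with freely designed costs or constraints. In (2), the only inequalities are a fixed box, and the reference enters through a fixed Toeplitz matrix. These restrictions produce the reciprocity condition and the square root.

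**Borrowed techniques.** We approximate squares by the tent-map identity of Yarotsky (2017), in the linear relaxation used by Beach et al. (2022). Logarithmic-size polyhedral approximation goes back to Ben-Tal and Nemirovski (2001). The decomposition into fixed rank-one matrices is due to Motzkin and Wasow (1953). Our lower bound uses the piecewise affine structure of MPC (Bemporad et al., 2002) and a random perturbation in the spirit of Spielman and Teng (2004).

## Appendix B. Proof of Theorem 1 and Theorem 2(a)

Auxiliary symbols are local to each appendix. We may assume $\theta\ge1/2$.

### B.1 Embedding a Linear Program

Fix $L$ of rank $m$, $\theta\in[1/2,1)$ and $K_0\ge1$. Consider a linear program in $u\in\mathbb R^m$ and $w=(w_1,\dots,w_{J-1})\in(\mathbb R^m)^{J-1}$, with $J\ge2$ and objective
$$\ell(u,w)=\langle\chi(x),(u,w)\rangle-\langle Lr_1,u\rangle .$$
Its constraints bound fixed linear forms from above, by right-hand sides that may depend on $x$. They include $|w|_\infty\le1$.

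The forms fall into $\nu$ *families*. A family is either a single form, or a set of translates $w_k\mapsto w_{k+t}$ of one form involving only $w$. All coefficients, right-hand sides and entries of $\chi$ have modulus at most $K_0$.

Call a feasible point with $u\in\theta\mathcal U$ a *comparator*, and assume that one exists for each $x$.

**Lemma B.1.** *For $\tau\in(0,1/2]$ there is a Koopman MPC with $Q=F=I$, scalar $R$,*
$$H\le CJ\nu\log(J\nu/\tau),\qquad n=d+mH,$$
*and the following property. For every $x$ and admissible $r$, the input $u=\pi(x,r)$ extends to a pair $(u,w)$ that violates each constraint by at most $\tau$. Moreover, $\ell(u,w)\le\ell(u',w')+\tau$ for every comparator $(u',w')$. The constant $C$ depends only on $m,L,\theta,K_0$ and the bound on the references.*

*Proof.* Below, $c$ denotes sufficiently small constants with the same dependence.

**Step 1: a filter that lists the constraints.** Identify sequences with polynomials in $\zeta$ modulo $\zeta^H$. Put $\eta=c\tau/J\le1/2$, $\xi_0=u$, and $\xi_k=\eta w_k$ for $1\le k<J$.

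For each family $i=1,\dots,\nu$, there is a row-vector polynomial $a_i(\zeta)$ of degree less than $J$, with entries at most $K_0/\eta$, such that the constraints of the family read
$$(a_i\xi)_k\le h_{ik}(x)\quad\text{for certain }k\le2J-2.$$
To obtain $a_i$, list the coefficients of the form in reverse order.

Set $T=2J(\nu+1)$, $\beta=2/(1+\theta)$, $\alpha=c\eta/(J\nu)$, and
$$N(\zeta)=I+\alpha\sum_{i=1}^{\nu}\zeta^{2Ji}e_1a_i(\zeta)-\beta\zeta^TI .$$
For small $c$ we have
$$\sum_{0<j<T}\|N_j\|_{\infty\to\infty}\le\frac{\beta-1}2\le\frac16,\qquad \alpha(K_0+1)\le\frac14 .$$
Let $H=J+(s+1)T$, where $s\ge1$ is chosen in Step 3.

Define an input sequence $U^0(x)$ as follows. For each constraint $(i,k)$, its first coordinate at time $2Ji+k$ is $1-\alpha(h_{ik}(x)+\tau/2)$. All its coordinates at times $j\ge T+J$ equal $1$. Its other entries are zero.

If $\deg\xi<J$, then $N\xi$ consists of the disjoint blocks $\xi$, $\alpha e_1a_i\xi$ and $-\beta\xi$. Hence for a comparator $\xi'$, the sequence $U^0+N\xi'$ equals $1$ from time $T+J$ on. Its earlier entries lie in $[-1,1]$ with margin at least
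$$\epsilon_0=\min\{\alpha\tau/2,\ 1-\beta\theta\}>0 .$$

**Step 2: the controller.** Let $\hat N=N^{-1}$ and $z=(x,\sigma_0,\dots,\sigma_{H-1})$, with $\sigma_k\in\mathbb R^m$. Use the dynamics
$$x^+=L^\top(\sigma_0+\eta\hat N_0u),\qquad \sigma_k^+=\sigma_{k+1}+\eta\hat N_{k+1}u,$$
where $\sigma_H=0$ and $\hat N_H=0$. Then $Pz_{k+1}=L^\top(\sigma_k+\eta(\hat NU)_k)$.

Take $Q=F=I$ and $R=\eta\varrho I$, with $\varrho=c\tau/H$. Up to terms independent of $U$, the cost (2) divided by $2\eta$ is
$$\sum_k\Big[\tfrac\eta2|L^\top(\hat NU)_k|^2+\langle LL^\top\sigma_k-Lr_{k+1},(\hat NU)_k\rangle\Big]+\tfrac\varrho2|U|^2 .$$
Since $LL^\top$ and $\hat N$ are invertible, the lift $\sigma(x)$ can supply any state-dependent linear term in $U$.

Now put $\xi=\hat N(U-U^0)$. Call $(\xi_k)_{k<J}$ its *head* and the rest its *tail*. The head defines $(u,w)$ as in Step 1, and $u=u_0$. Choose the lift so that the cost is, up to a constant, $\Phi(U)-\Pi\sum_{j\ge T+J}\langle\mathbf 1,u_j\rangle$, where
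$$\Phi(U)=\langle\chi(x),(u,w)\rangle+\sum_{k<H}\Big[\tfrac\eta2|L^\top\xi_k|^2-\langle Lr_{k+1},\xi_k\rangle\Big]+\tfrac\varrho2|U|^2 .$$
Take $\Pi$ larger than the moduli of all partial derivatives of $\Phi$ on the box, uniformly in $x$ and $r$. The minimizer $U$ then has $u_j=\mathbf 1$ for $j\ge T+J$.

**Step 3: the start of the tail is negligible.** Comparison with $U^0+N\xi'$ gives $\Phi(U)\le CJ$. Also $\Phi(U)\ge c\eta|\xi|^2-C\sqrt H|\xi|/\eta$. Therefore $|\xi|\le CH/\eta^2$.

For $T+J\le j<H$ we have $(N\xi)_j=0$, that is,
$$\beta\xi_{j-T}=\xi_j+\sum_{0<i<T}N_i\xi_{j-i}.$$
Put $\gamma=2\beta/(1+\beta)>1$. For each $k$ with $J\le k<H-T$, some $l\in(k,k+T]$ consequently satisfies $|\xi_l|_\infty\ge\gamma|\xi_k|_\infty$. Iterating $s$ times gives
$$|\xi_k|_\infty\le C\gamma^{-s}H/\eta^2\qquad(J\le k<J+T).$$
The tail thus contributes at most $2\beta C\gamma^{-s}H/\eta^2$ to any entry of $U$ before time $T+J$. A choice $s=O(\log(J\nu/\tau))$ makes this at most $\epsilon_0$.

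**Step 4: feasibility and optimality.** The upper input bound at time $2Ji+k$ gives
$$(a_i\xi_{\rm head})_k\le h_{ik}+\tau/2+\epsilon_0/\alpha\le h_{ik}+\tau .$$
Next, replace the head by a comparator and keep the tail. By the margin in Step 1, the resulting $U'$ lies in the box. It agrees with $U$ from time $T+J$ on, so $\Phi(U)\le\Phi(U')$. The tail terms cancel, leaving
$$\ell(u,w)\le\ell(u',w')+C(J\eta+\varrho H)\le\ell(u',w')+\tau.\qquad\blacksquare$$

### B.2 Proof of Theorem 1(a)

Take any Koopman MPC. At each $x$, fix admissible values of $r_2,r_3,\dots$ and minimize (2) over $u_1,\dots,u_{H-1}$. By (1), the result is (3) with $L=2M_0^\top Q$, or $2M_0^\top F$ if $H=1$. The function $W_x$ is $\|u\|_R^2$ plus a finite convex function. This reciprocal law has error at most that of the MPC.

Conversely, take a reciprocal law with modulus $\omega$. A small perturbation of $L$ changes the law uniformly little, so we may assume that $L$ has rank $m$. Normalize $\min W_x=0$, and put
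$$\psi_x(a)=\max_{u\in\mathcal U}\ \langle a,u\rangle-W_x(u).$$
Then $|\psi_x(a)|\le|a|_1$, and $\psi_x$ is $\sqrt m$-Lipschitz with a $1/\omega$-Lipschitz gradient. The law is $u^*=\nabla\psi_x(Lr_1)$.

Let $\mathcal A$ be a finite $\tau$-net of a ball containing all $Lr_1+e$ with $|e|\le1$. Define
$$\tilde W_x(u)=\max_{a\in\mathcal A}\ \langle a,u\rangle-\psi_x(a)\le W_x(u).$$
On $\mathcal U$, this function is bounded and Lipschitz, with a constant $K_1$ independent of $x$ and $\tau$.

Apply Lemma B.1 to the minimization of $K_1t-\langle Lr_1,u\rangle$ subject to $\langle a,u\rangle-K_1t\le\psi_x(a)$ for $a\in\mathcal A$. Here $t$ is a coordinate of $w_1$. Comparison with $\theta u^*$ shows that the MPC input $u$ satisfies
$$\tilde W_x(u)-\langle Lr_1,u\rangle\le-\psi_x(Lr_1)+C(\tau+1-\theta),$$
with $C$ independent of $\tau$ and $\theta$. On the other hand,
$$\tilde W_x(u)\ge\langle Lr_1+e,u\rangle-\psi_x(Lr_1+e)-C\tau .$$
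Using the smoothness of $\psi_x$, we obtain
$$\langle e,u-u^*\rangle-\frac{|e|^2}{2\omega}\le C(\tau+1-\theta)\qquad(|e|\le1).$$
Take $e=\min\{\omega,1/(2\sqrt m)\}(u-u^*)$. It follows that $u\to u^*$ uniformly as $\tau\to0$ and $\theta\to1$. The Lipschitz bound on $y_x$ finishes the proof. $\blacksquare$

### B.3 Proof of Theorem 1(b)

Suppose $L_0y_x=\nabla W_x$ with $W_x$ convex. The bi-Lipschitz assumption bounds the almost-everywhere Hessian of $W_x$ from below, uniformly in $x$. Hence (3) with $L=L_0S$ is a reciprocal law. Its error is zero.

Conversely, let reciprocal laws $\pi_j$ with matrices $L_j$ have errors tending to zero. Eventually $L_jE\ne0$, since otherwise $\pi_j(x,\cdot)$ is constant. Rescale the objectives so that $\|L_jE\|=1$, and pass to a subsequence with $L_jE\to L_0\ne0$.

Fix $x$ and a cycle $u^1,\dots,u^K,u^{K+1}=u^1$ in $\mathcal U$. Let $v_j^i$ be the response of $\pi_j$ to the target $\bar r(x)+Ey_x(u^i)$. By assumption 1), $v_j^i\to u^i$. Summing the optimality inequalities around the cycle gives
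$$\sum_i\langle L_jEy_x(u^i),\,v_j^{i+1}-v_j^i\rangle\le0 .$$
In the limit, $L_0y_x$ is cyclically monotone.

A cyclically monotone map is contained in the subdifferential of a convex function (Rockafellar, 1970, Theorem 24.8). Since $L_0y_x$ is continuous, it is the gradient of such a function $W_x$ on $\mathcal U$.

If $v^\top L_0=0$ for some $v\ne0$, then $W_x$ is constant along $v$, and so is $L_0y_x$. A nonzero row of $L_0$ then contradicts assumption 2). Thus $L_0$ is invertible. $\blacksquare$

### B.4 Proof of Theorem 2(a)

Put $L=L_0S$. For $u\in\mathcal U$, the minimizing $\lambda$ in (4) is uniformly bounded. Rescale it so that $|\lambda|_\infty\le1$.

There are finitely many fixed vectors $a_i$ and bounded coefficients $c_i(x)\ge0$ such that
$$D(x)=\sum_ic_i(x)a_ia_i^\top .$$
Indeed, a compact set of positive definite matrices is covered by finitely many simplices with positive definite vertices, and each vertex is a sum of rank-one matrices. Scale the $a_i$ so that $|a_i|_1\le1$.

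If $t_{k+1}=2|t_k|-1$, then $4t_k^2=t_{k+1}^2+2t_{k+1}+1$. Hence
$$t_0^2=\sum_{k=1}^K4^{-k}(2t_k+1)+4^{-K}t_K^2 . \tag{5}$$
Suppose instead that $2|t_k|\le t_{k+1}+1+\tau$ and $|t_k|\le1+\tau$, with $\tau\le1/2$. Then $4t_k^2\le(t_{k+1}+1)^2+6\tau$, which gives
$$t_0^2\le\sum_{k=1}^K4^{-k}(2t_k+1)+C(4^{-K}+\tau). \tag{6}$$

Write $v=(u,\lambda)$, and consider the linear program with objective
$$\tfrac12\sum_ic_i(x)\sum_{k=1}^K4^{-k}(2t_{i,k}+1)+\langle\kappa(x),v\rangle-\langle Lr_1,u\rangle$$
and constraints
$$0\le\lambda\le1,\qquad t_{i,0}=\langle a_i,v\rangle,\qquad \pm2t_{i,k}-t_{i,k+1}\le1,\qquad |t_{i,k}|\le1 .$$
Store each auxiliary scalar in the first coordinate of its own $w_j$, placing $t_{i,0},\dots,t_{i,K}$ consecutively. Then $J=O(K)$ and $\nu=O(1)$. Lemma B.1 with $\tau=4^{-K}$ gives a controller with $H=O(K^2)$.

Choose $u^*\in\theta\mathcal U$ with $y_x(u^*)=Sr_1$. It minimizes the convex function $W_x-\langle Lr_1,\cdot\rangle$ on $\mathbb R^m$. Use it as the comparator, together with its optimal $\lambda$ and the exact tent iterates.

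Apply (5) to the comparator and (6) to the controller's solution. Replacing the latter's $\lambda$ by its positive part costs $O(\tau)$. We obtain
$$W_x(u)-\langle Lr_1,u\rangle\le W_x(u^*)-\langle Lr_1,u^*\rangle+C4^{-K}.$$
Keeping $\lambda$ fixed in (4) shows that $W_x(u+e)\le W_x(u)+\langle\nabla W_x(u),e\rangle+C|e|^2$. Minimizing over $e$ therefore gives
$$|L_0(y_x(u)-Sr_1)|=|\nabla W_x(u)-Lr_1|\le C2^{-K}.$$
Since $H=O(K^2)$, the bound follows. Small horizons are covered by the zero controller after enlarging $C$. $\blacksquare$

## Appendix C. Proof of Theorem 2(b)

The proof has three parts. First, accurate tracking allows only about $\sqrt H$ very large Hessian eigenvalues. Second, at each $x_b$ this forces some affine piece of the controller to be large, so its slope encodes $b$ accurately. Third, too few such slopes can be distinguished.

### C.1 Preliminary

Fix a Koopman MPC with error at most $\varepsilon$. A horizon-one law is also a horizon-two law with zero terminal weight, so assume $H\ge2$ and put $h=H-1$. We may assume $\varepsilon\le\delta/(2h)$. The symbol $\Theta$ denotes positive quantities bounded by $e^{C\sqrt H\log H}$, and may change between occurrences.

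At $x_b$, fix $r_H=\bar r_H$ and take $r_{j+1}=\bar r_{j+1}+\rho_jE$, where $\rho\in[-\delta,\delta]^h$. Tracking implies
$$|u_0-\rho_0/b-\mathrm{const}_b|\le\varepsilon/b . \tag{7}$$

Minimize (2) over its last input. In $U=(u_0,\dots,u_{h-1})\in[-1,1]^h$, half the remaining cost is
$$\tfrac12U^\top\mathcal MU+\Psi_b(ZU)-\langle c,U\rangle,\qquad c=c_b+\Lambda^\top\rho . \tag{8}$$
The ingredients are as follows.

- $\mathcal M=\Gamma^\top(I\otimes Q)\Gamma+RI$, where $(\Gamma U)_j=\sum_{i\le j}M_{j-i}u_i$.
- $\Lambda$ is lower triangular Toeplitz, with entries $\Lambda_j=E^\top QM_j$.
- $ZU=\sum_{j<h}M_{h-j}u_j\in\mathbb R^d$.
- $\Psi_b$ is convex, continuously differentiable and piecewise quadratic.

The Hessian of $\Psi_b$ depends only on whether the last input is saturated or free. We record this by $\iota\in\{\mathrm{sat},\mathrm{free}\}$. The two Hessians are
$$F^{\rm sat}=F,\qquad F^{\rm free}=F-FM_0(M_0^\top FM_0+R)^{-1}M_0^\top F\succeq0 .$$
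The matrices $\mathcal M,\Lambda,Z,F^\iota$ do not depend on $b$.

The variable $\rho_0$ enters (8) only through $-\Lambda_0\rho_0u_0$. If $\Lambda_0\le0$, then $u_0$ is nonincreasing in $\rho_0$, contradicting (7). We may therefore rescale the weights so that $\Lambda_0=1$.

For fixed $b$, the minimizer $U(c)$ is a continuous, monotone, piecewise affine map. A *pattern* specifies which of the $H$ inputs equal $-1$, are free, or equal $1$. Consider a pattern with free set $\mathcal S\subset\{0,\dots,h-1\}$. On it, $U$ agrees with an affine map whose derivative $G\succeq0$ is the inverse of the $\mathcal S\times\mathcal S$ block of
$$\mathcal M^\iota=\mathcal M+Z^\top F^\iota Z,$$
extended by zero. In particular, $G\mathcal MG\preceq G$.

### C.2 Few Eigenvalues Are Large

Let $N$ be the first column of $\Lambda^{-1}$, so $N_0=1$.

**Lemma C.1.** *We have $|N|_\infty\le2b_2/\delta$ and $\det(I+\mathcal M)\le(C_1H)^H$, where $C_1\ge1$ depends only on $b_2,\delta$.*

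*Proof.* Fix $b$. Let $V$ be the mean of $\partial U/\partial\rho_0=Ge_0$ over the cube of values of $\rho$. Since inputs lie in $[-1,1]$, we have $|V|_\infty\le1/\delta$. Jensen's inequality and $G\mathcal MG\preceq G$ give
$$V^\top\mathcal MV\le V_0\le1/\delta .$$
Also $\nabla_\rho u_0=\Lambda Ge_0$. Averaging this identity and using (7) on opposite faces of the cube gives
$$|b\Lambda V-e_0|_\infty\le\varepsilon/\delta\le1/(2h).$$

Let $\mathcal T$ be the lower triangular Toeplitz matrix with first column $V$. Then $b\Lambda\mathcal T=I+\Delta$ with $\|\Delta\|_{1\to1}\le1/2$. Thus $V_0\ge1/(2b)$. The identity $\Lambda^{-1}=b\mathcal T(I+\Delta)^{-1}$ gives the bound on $N$.

The columns of $\mathcal T$ are delayed and truncated copies of $V$. Delaying does not increase the $\mathcal M$-norm, because $\Gamma$ commutes with delays and the stage weights are constant. Hadamard's inequality now gives
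$$V_0^{2h}\det(I+\mathcal M)=\det\big(\mathcal T^\top(I+\mathcal M)\mathcal T\big)\le(h/\delta^2+1/\delta)^h.\qquad\blacksquare$$

Put $\sigma=(C_1H)^{\sqrt H}\le\Theta$. At most $\sqrt H$ eigenvalues of $\mathcal M$ exceed $\sigma$. Hence
$$\mathcal M=\mathcal M_s+\mathcal M_l,\qquad 0\preceq\mathcal M_s\preceq\sigma I,\qquad \operatorname{rank}\mathcal M_l\le\sqrt H .$$
Let $k=\lfloor\sqrt H\rfloor+d$. Choose an $h\times k$ matrix $Y$, with rows $Y_j$, whose range contains the ranges of $\mathcal M_l$ and $Z^\top$.

### C.3 Some Affine Piece Is Large

**Lemma C.2.** *For each $b\in[b_1,b_2]$, there is a pattern whose derivative satisfies $|bGe_0-N|_\infty\le\Theta\varepsilon$.*

*Proof.* Put $a=\delta^2/(2b_2h)$ and $\mathcal C=c_b+[-a,a]^h$. By Lemma C.1, every $c\in\mathcal C$ comes from an admissible $\rho$, and $\rho_0=\langle N,c-c_b\rangle$. Thus (7) becomes
$$|bu_0(c)-\langle N,c\rangle-\mathrm{const}|\le\varepsilon\qquad(c\in\mathcal C). \tag{9}$$

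Define $D=2\sigma I-\mathcal M_s$ and $q(c)=c+DU(c)$. The optimality conditions for (8) say that, for some $w=w(c)\in\mathbb R^k$,
$$u_j(c)=\operatorname{clip}_{[-1,1]}\frac{q_j(c)-\langle Y_j,w\rangle}{2\sigma}\qquad(0\le j<h). \tag{10}$$

**Step 1: few inputs are near a switch.** For each set $I$ of $k+1$ indices, fix a unit vector $\nu_I$ supported on $I$ with $Y^\top\nu_I=0$. Put
$$\eta=\frac a{8h(2h)^{k+1}} .$$
Call $c$ *generic* if
$$|\langle\nu_I,q(c)-2\sigma s\rangle|>\eta\sqrt{k+1}\quad\text{for all }I\text{ and }s\in\{\pm1\}^I .$$
This condition is vacuous if $k\ge h$. For generic $c$ and any $w$, at most $k$ of the numbers $q_j(c)-\langle Y_j,w\rangle$ are within $\eta$ of $\{\pm2\sigma\}$.

Fix $I$, and let $e=D\nu_I/|D\nu_I|$. Since $U$ is monotone and $\sigma I\preceq D\preceq2\sigma I$, for $t>0$ we have
$$\langle\nu_I,q(c+te)-q(c)\rangle=t\langle\nu_I,e\rangle+\langle D\nu_I,U(c+te)-U(c)\rangle\ge t/2 .$$
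For a given pair $(I,s)$, the failure set therefore meets each line parallel to $e$ in length at most $4\eta\sqrt h$. The projection of $\mathcal C$ along $e$ has volume at most $\sqrt h(2a)^{h-1}$. So a uniform $c\in\mathcal C$ fails this condition with probability at most $2\eta h/a$.

There are at most $(2h)^{k+1}$ pairs $(I,s)$. Hence $c$ is generic with probability at least $3/4$.

**Step 2: $q$ varies little on a small cube.** Partition $\mathcal C$ into congruent cubes of side $\ell$. Draw $c$ uniformly from $\mathcal C$, and draw $c'$ uniformly from the small cube containing $c$.

The mean of $G_{ii}=\partial u_i/\partial c_i$ over $\mathcal C$ is at most $1/a$. Moreover, $|G_{ij}|\le(G_{ii}+G_{jj})/2$. Changing one coordinate at a time gives
$$\mathbb E|U(c')-U(c)|_1\le\ell h^2/a,\qquad \mathbb E|q(c')-q(c)|_\infty\le\ell(1+2\sigma h^2/a).$$
Choose $\ell\ge1/\Theta$ so that the last bound is at most $\eta/4$. By Markov's inequality and Step 1, with probability at least $1/2$ the point $c$ is generic and $|q(c')-q(c)|_\infty\le\eta$. Fix a generic $c$ for which this inequality holds on at least half of its small cube.

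**Step 3: few patterns occur there.** Consider the $4h$ affine functions
$$w\longmapsto q_j(c)-\langle Y_j,w\rangle\pm2\sigma\pm\eta .$$
By the standard count of faces in a hyperplane arrangement, they realize at most $\sum_{i\le k}2^i\binom{4h}i\le(8h+1)^k$ sign vectors on $\mathbb R^k$.

Suppose $|q(c')-q(c)|_\infty\le\eta$. By (10) and genericity, the sign vector at $w(c')$ determines the status of all but at most $k$ specified coordinates of $U(c')$. Including the last input, at most $3^{k+1}(8h+1)^k\le\Theta$ patterns occur for these $c'$.

One pattern therefore occupies a fraction $p\ge1/\Theta$ of the small cube. On this set, (9) bounds by $\varepsilon$ an affine function with gradient $bGe_0-N$. By Fubini's theorem, the set meets some line in each coordinate direction in length at least $p\ell$. Every entry of the gradient is thus at most $2\varepsilon/(p\ell)\le\Theta\varepsilon$ in modulus. $\blacksquare$

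### C.4 Too Few Gains Can Be Distinguished

For each $b$, take the pattern from Lemma C.2 and put $v=bGe_0$. We may assume that the bound in that lemma is at most $1/2$, since otherwise $\varepsilon\ge1/\Theta$. Then $|v|\le\Theta$ and $v_0\ne0$, so $0\in\mathcal S$. Moreover, $v$ vanishes outside $\mathcal S$, and
$$(\mathcal M^\iota v)_j=b\,\mathbf 1_{j=0}\qquad(j\in\mathcal S). \tag{11}$$
Write $\mathcal M^\iota v=\mathcal M_sv+Yw$. Equation (11) gives $|\langle Y_j,w\rangle|\le b+\sigma|v|\le\Theta$ for $j\in\mathcal S$.

Choose $I\subset\mathcal S$ so that $(Y_i)_{i\in I}$ is a basis of maximal volume for the span of $(Y_j)_{j\in\mathcal S}$. By Cramer's rule, each $Y_j$ with $j\in\mathcal S$ is a combination of this basis with coefficients in $[-1,1]$. Give $b$ the label $(\iota,I)$. There are at most $2(h+1)^k$ labels.

Suppose $b$ and $b'$ have the same label, with corresponding vectors $v,v'$ and free sets $\mathcal S,\mathcal S'$. For $j\in\mathcal S'$, the row $Y_j$ is a bounded combination of rows indexed by $I\subset\mathcal S$. Hence $|(\mathcal M^\iota v)_j|\le\Theta$.

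For $j\in\mathcal S'\setminus\mathcal S$, Lemma C.2 gives $|v'_j|=|v'_j-v_j|\le\Theta\varepsilon$. Using (11), we obtain
$$\langle v',\mathcal M^\iota v\rangle=bv'_0+\sum_{j\in\mathcal S'\setminus\mathcal S}v'_j(\mathcal M^\iota v)_j=b+O(\Theta\varepsilon).$$
By symmetry, the same number equals $b'+O(\Theta\varepsilon)$. Thus $|b-b'|\le\Theta\varepsilon$.

Among $2(h+1)^k+1$ equally spaced gains in $[b_1,b_2]$, two share a label. Therefore
$$\frac{b_2-b_1}{2(h+1)^k}\le\Theta\varepsilon ,$$
which gives $\varepsilon\ge e^{-C\sqrt H\log H}$. This bound decreases with $H$, so it also covers all shorter horizons. $\blacksquare$

## Appendix D. Proof of Propositions 3 and 4

### D.1 Saturation of the Latent Dimension

Write the stacked predictions (1) as $\varphi(x)+\Gamma U$, and let $\bar Q=\operatorname{diag}(Q,\dots,Q,F)$. For fixed weights, the control law depends on the model only through $\Gamma$ and $\Gamma^\top\bar Q\varphi(x)$.

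Use the latent state $(x,s_1,\dots,s_H)$, with $s_i\in\mathbb R^m$ and dynamics
$$s_1^+=u,\qquad s_{i+1}^+=s_i,\qquad x^+=M_0u+\sum_{i=1}^{H-1}M_is_i+tM_0s_H .$$
This model has the same $\Gamma$. Its free response at step $k+1$ is $tM_0s_{H-k}$, plus a linear function of $s$ that does not depend on $t$.

The matrix $\Gamma^\top\bar Q(I\otimes M_0)$ is block triangular. Its diagonal blocks $M_0^\top QM_0$ and $M_0^\top FM_0$ are invertible. Hence, for large $t$, the linear map $s\mapsto\Gamma^\top\bar Q\varphi$ is invertible. Choose $s(x)$ to reproduce the original value. $\blacksquare$

### D.2 The Friction Floor

By Theorem 1(a), it suffices to consider reciprocal laws. For the upper bound, use $u=\bar B_x^{-1}\rho$, where $\bar B_x$ is $B_x$ with $\mu$ replaced by zero. This law is reciprocal, with $L=S$ and $W_x(u)=\frac12u^\top\bar B_xu+\langle y_x(0),u\rangle$. Its error is at most $\mu\delta$.

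For the lower bound, take a reciprocal law with error $\varepsilon$, and put $L_0=LE$. If $L_0=0$, then $\varepsilon\ge\delta$. Otherwise, normalize $\|L_0\|=1$.

In the notation of Appendix B.2, $u(\rho)=\nabla\psi_x(L\bar r(x)+L_0\rho)$. Hence
$$\oint_{|\rho|=\delta}\langle u(\rho),L_0\,d\rho\rangle=0 .$$
Substitute $u=B_x^{-1}(\rho+e)$, where $|e|\le\varepsilon$, and put $X=B_x^{-\top}L_0$. Evaluating the integral gives
$$\pi\delta^2|X_{12}-X_{21}|\le2\pi\delta\varepsilon\|X\| . \tag{12}$$

In flight, $X=L_0/2$. So the skew-symmetric part of $L_0$ has norm at most $\varepsilon/\delta$.

During sliding, $\|X\|\le\|B_x^{-1}\|<5/4$. In the basis $(t,t_\perp)$,
$$X_{12}-X_{21}=\tfrac12(L_0)_{12}-(L_0)_{21}\pm\tfrac\mu2(L_0)_{11}.$$
Applying (12) to both signs and subtracting gives $\mu|t^\top L_0t|\le5\varepsilon/\delta$. This holds for every unit vector $t$, so it bounds the norm of the symmetric part of $L_0$. Consequently,
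$$1=\|L_0\|\le\frac{5\varepsilon}{\mu\delta}+\frac\varepsilon\delta\le\frac{6\varepsilon}{\mu\delta}.\qquad\blacksquare$$
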